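# Multivalued mixed variational inequalities with nonconvex values: sharp moduli of continuity for relaxed monotone mappings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multivalued mixed variational inequality; Relaxed monotonicity; Nonconvex values; Modulus of continuity; Hölder continuity

**Abstract.** We study multivalued mixed variational inequalities in a real Hilbert space when the values of the cost operator need not be convex. The operator is assumed to be relaxed monotone with a modulus of continuity $\omega$. This means that each value at one point can be matched with a value at any other point so that a monotonicity inequality and the bound given by $\omega$ hold together. We determine exactly for which $\omega$ all such problems on bounded closed convex sets are solvable. For $\omega(t)=Lt^\nu$, the condition is $\nu>2/3$ in the strongly monotone case with closed values. It is $\nu>1/2$ for compact values, with or without strong monotonicity. For closed values without strong monotonicity, even $\nu=1$ is insufficient. The existence theorems are also given in local form, and there are counterexamples in dimension at most four.

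## 1. Introduction

Let $X$ be a real Hilbert space, $C\subseteq X$ a nonempty closed convex set, $\varphi:C\to\mathbb R$ a convex lower semicontinuous function and $F:C\to2^X$ a multivalued mapping. These data define the multivalued mixed variational inequality

$$
\begin{aligned}&\text{Find }x^*\in C\text{ and }w^*\in F(x^*)\text{ such that}\\ &\langle w^*,y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0\quad\forall y\in C.\end{aligned}\tag{1.1}
$$

Anh and Muu [2] solved (1.1) in $\mathbb R^n$ for convex-valued mappings by fixed point iterations, in the spirit of Nadler's contraction principle [10]. Alleche [1] removed the convexity of the values and localized the Lipschitz and cocoercivity assumptions. In [1, Theorem 3.3], $F$ is monotone on $C$ and Lipschitzian for the Hausdorff metric on a suitable ball, and either $F$ is strongly monotone or $\varphi$ is strongly convex. In [1, Theorem 4.2], $F$ is bounded and projectively cocoercive on a ball and satisfies a boundary condition.

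A second line of work uses Donchev's relaxed one-sided Lipschitz condition [5]. Up to a change of sign, this is a monotonicity inequality required only for some value at the second point. Beyn and Rieger [4] proved solvability and localization of the corresponding strongly monotone inclusions for upper semicontinuous mappings in $\mathbb R^n$. Rieger and Weth [12] treated Hilbert spaces under a weak continuity assumption. Both results require convex values.

This paper determines how much continuity is needed when convexity is dropped. We call $F$ *$(\beta,\omega)$-monotone* on $M\subseteq C$ if its values on $M$ are nonempty and

$$
\begin{gathered}\forall x,x'\in M,\quad\forall w\in F(x),\quad\exists w'\in F(x')\\ \langle w'-w,x'-x\rangle\ge\beta\|x'-x\|^2\quad\text{and}\quad\|w'-w\|\le\omega(\|x'-x\|).\end{gathered}\tag{1.2}
$$

The same $w'$ occurs in both inequalities, as in the projective cocoercivity of [1,2]. On the balls considered there, the mappings in both theorems of [1] satisfy (1.2) with a linear $\omega$.

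Theorem 5.2 gives necessary and sufficient conditions on $\omega$ for all $(\beta,\omega)$-monotone problems with bounded $C$ to be solvable. For $\omega(t)=Lt^\nu$ with $0<\nu\le1$, they read as follows.

| | compact values | closed values |
|---|---|---|
| $\beta>0$ | $\nu>1/2$ | $\nu>2/3$ |
| $\beta=0$ | $\nu>1/2$ | no $\nu$ suffices |

The threshold $2/3$ already occurs for closed subsets of $\mathbb R^n$, the setting of [1]. To our knowledge, neither threshold has been found before.

Section 3 contains the main existence theorem, which is local and constructive. It extends the existence statement of [1, Theorem 3.3] to Hilbert spaces, to relaxed monotonicity and to the largest possible class of moduli. Since no contraction is available, we minimize a linearization over small balls and choose their radii according to $\omega$. Section 4 treats the case $\beta=0$. Section 5 proves that the conditions are necessary and compares our results with earlier ones.

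## 2. Preliminaries and inclusion formulation

We write $B(x,R)$ and $\overline B(x,R)$ for open and closed balls. Let $f$ be equal to $\varphi$ on $C$ and to $+\infty$ elsewhere. Then $f$ is proper, convex and lower semicontinuous, and (1.1) is equivalent to

$$0\in F(x^*)+\partial f(x^*).$$

For $\eta\ge0$, we call $\varphi$ *$\eta$-strongly convex* if $\varphi-\frac\eta2\|\cdot\|^2$ is convex. The case $\eta=0$ is ordinary convexity. We use the following standard facts (see [3]).

- The function $f$ is weakly lower semicontinuous.
- The graph of $\partial f$ is nonempty and closed.
- If $\varphi$ is $\eta$-strongly convex, then $\langle z'-z,x'-x\rangle\ge\eta\|x'-x\|^2$ for $z\in\partial f(x)$ and $z'\in\partial f(x')$.
- If $g$ is proper, convex, lower semicontinuous, and finite and continuous at a point of $C$, then $\partial(f+g)=\partial f+\partial g$.

By a *triple* we mean $(x,w,z)$ with $x\in C$, $w\in F(x)$ and $z\in\partial f(x)$. Its *residual* is $\|w+z\|$.

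A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and for which $\omega(t)/t$ is nonincreasing. For $r>0$, put

$$
m(r)=\inf\Big\{\frac{\omega(t)}t\ \Big|\ 0<t\le1,\ \omega(t)^2\le rt\Big\},\qquad\inf\emptyset=+\infty .
$$

The function $m$ is nonincreasing. Our two conditions on $\omega$ are

$$\liminf_{t\downarrow0}\frac{\omega(t)}{\sqrt t}=0\tag{A}$$

and

$$\int_0^1m(r)\,dr<+\infty.\tag{B}$$

Condition (A) holds exactly when $m(r)$ is finite for every $r>0$. Hence (B) implies (A). Under (A), the number

$$\sigma(r)=\max\{t\in(0,1]\mid\omega(t)^2\le rt\}$$

is well defined, positive and nondecreasing in $r$. Since $\omega(t)/t$ is nonincreasing, and in particular $\omega(t)\ge\omega(1)t$ on $[0,1]$, we have

$$\omega(\sigma(r))=m(r)\sigma(r),\qquad\sigma(r)\le r/\omega(1)^2.\tag{2.1}$$

The first lemma gives a convenient test for (B).

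**Lemma 2.1.** *If $\int_0^1(\omega(t)/t)^3\,dt<+\infty$, then* (B) *holds. The converse is true when $\omega(t)/\sqrt t$ is nondecreasing on $(0,1]$.*

**Proof.** For $\lambda>\omega(1)$, the set $\{t\in(0,1]\mid\omega(t)>\lambda t\}$ is an interval $(0,\tau)$, where $\tau=\tau(\lambda)\in[0,1)$. Let $N(\lambda)$ be the measure of $\{r\in(0,1)\mid m(r)>\lambda\}$. By Fubini's theorem, the integral in the statement is finite if and only if $\lambda^2\tau(\lambda)$ is integrable at infinity. Likewise, (B) holds if and only if $N$ is integrable at infinity.

If $\tau=0$, then $m\le\lambda$ everywhere. If $\tau>0$, then $\omega(\tau)=\lambda\tau$, so $m(r)\le\lambda$ for $r\ge\lambda^2\tau$. In both cases $N(\lambda)\le\lambda^2\tau$, which proves the first assertion.

Now let $\omega(t)^2/t$ be nondecreasing and let $\tau>0$. If $r<\lambda^2\tau=\omega(\tau)^2/\tau$, then every $t\in(0,1]$ with $\omega(t)^2\le rt$ is smaller than $\tau$. The infimum defining $m(r)$ is attained when finite, so $m(r)>\lambda$. Thus $N(\lambda)\ge\min\{1,\lambda^2\tau\}$. Since $\lambda^2\tau\le\omega(1)^2$, the converse follows. □

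For $\omega(t)=Lt^\nu$, condition (A) therefore means $\nu>1/2$, and (B) means $\nu>2/3$. If $\gamma>0$ and $\omega(t)=t^{2/3}(3\gamma+\log(1/t))^{-\gamma}$ on $(0,1]$, then (B) means $\gamma>1/3$.

**Lemma 2.2.** *Let $F$ be $(\beta,\omega)$-monotone on $M$, and let $(x_k,w_k,z_k)$ be triples with $x_k\in M$, $x_k\to x\in M$ and $w_k+z_k\to p$. If $F(x)$ is closed, then every cluster point $w$ of $(w_k)$ satisfies $w\in F(x)$ and $p-w\in\partial f(x)$. If $F(x)$ is compact, such a cluster point exists.*

**Proof.** By (1.2), $\operatorname{dist}(w_k,F(x))\le\omega(\|x_k-x\|)\to0$. Both assertions follow from this and the closedness of the graph of $\partial f$. □

**Remark 2.1.** Let $X=\mathbb R^n$ and let $M$ be convex. Suppose that, on $M$, the mapping $F$ has nonempty closed values, is $L$-Lipschitzian for the Hausdorff metric, and satisfies the first inequality of (1.2) for *all* pairs $w,w'$, with $\beta\ge0$. Choosing $w'$ nearest to $w$ shows that $F$ is $(\beta,\omega)$-monotone with $\omega(t)=Lt$.

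Such a mapping is essentially single-valued, a classical phenomenon (see [7]). Indeed, let $w_1,w_2\in F(x)$ and $y\in M$. Choose $w(s)\in F(x+s(y-x))$ tending to $w_1$ as $s\downarrow0$. Then $\langle w(s)-w_2,y-x\rangle\ge0$. Taking the limit and exchanging $w_1$ and $w_2$ gives $\langle w_1-w_2,y-x\rangle=0$. Condition (1.2) imposes no such restriction.

## 3. Solutions with locally relaxed strongly monotone multivalued mappings

In this section $\varphi$ is $\eta$-strongly convex with $\eta\ge0$, the number $\beta$ is real, and

$$\mu=\beta+\eta>0.$$

Our basic step minimizes a linearization over a ball. Subproblems of this kind are known from trust-region methods in optimization; see [6,11].

**Lemma 3.1.** *Let $(x,w,z)$ be a triple with residual at most $\rho$, and let $0<2\mu t\le\rho$. Suppose that $F$ is $(\beta,\omega)$-monotone on $C\cap\overline B(x,t)$. Let $x'$ solve*

$$\min\{\langle w,y\rangle+\varphi(y)\mid y\in C\cap\overline B(x,t)\},\tag{3.1}$$

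*and let $w'\in F(x')$ be given by* (1.2). *Then there is $z'\in\partial f(x')$ such that*

$$\|w'+z'\|\le\rho-\mu t+\frac{\omega(t)^2}{\rho}.$$

**Proof.** Problem (3.1) has a solution by weak compactness. Put $e=(x'-x)/t$. The indicator function of the ball is continuous at $x\in C$. The sum rule therefore gives $s\ge0$ such that

$$z'=-w-se\in\partial f(x'),$$

with $s=0$ unless $\|e\|=1$. We claim that

$$\|w'+z'\|^2\le(\rho-\mu t)^2+\omega(t)^2.\tag{3.2}$$

If $s=0$, this follows from $\|w'-w\|\le\omega(t)$. Let $s>0$, so that $\|e\|=1$. From $\langle z'-z,e\rangle\ge\eta t$ we obtain

$$s\le-\langle w+z,e\rangle-\eta t\le\rho-\eta t.$$

By (1.2),

$$\|w'+z'\|^2=\|w'-w-se\|^2\le\omega(t)^2+s^2-2\beta ts.$$

The convex function $s\mapsto s^2-2\beta ts$ takes the values $0$ and $(\rho-\mu t)^2-\beta^2t^2$ at the endpoints of $[0,\rho-\eta t]$. This proves (3.2).

To finish, apply $\sqrt{a^2+b^2}\le a+b^2/(2a)$ with $a=\rho-\mu t\ge\rho/2$ and $b=\omega(t)$. □

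We can now prove the main existence theorem.

**Theorem 3.2.** *Let $(x_0,w_0,z_0)$ be a triple and let $R>0$ satisfy*

$$\|w_0+z_0\|<\mu R.\tag{3.3}$$

*Let $F$ be $(\beta,\omega)$-monotone on $M=C\cap B(x_0,R)$. Suppose that one of the following holds:*

1. *the values of $F$ on $M$ are closed and $\omega$ satisfies* (B);
2. *the values of $F$ on $M$ are compact and $\omega$ satisfies* (A).

*Then* (1.1) *has a solution $x^*\in M$.*

*More precisely, choose $\rho_0>0$ and $\kappa\in(0,\mu)$ with $\|w_0+z_0\|\le\rho_0<\kappa R$, and put*

$$c=\min\Big\{\mu-\kappa,\frac{\omega(1)^2}{2\mu}\Big\},\qquad t_k=\sigma(c\rho_k),\qquad\rho_{k+1}=\rho_k-\kappa t_k.\tag{3.4}$$

*Then $\rho_k\downarrow0$, and Lemma 3.1 with the radii $t_k$ generates triples $(x_k,w_k,z_k)$ with $x_k\in M$,*

$$\|w_k+z_k\|\le\rho_k\quad\text{and}\quad\|x_k-x^*\|\le\rho_k/\kappa.$$

*In case* 1, *the sequence $(w_k)$ converges to a vector $w^*$ such that $(x^*,w^*)$ satisfies* (1.1), *and*

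$$\|w_k-w^*\|\le\frac1\kappa\int_0^{\rho_k}m(cs)\,ds.\tag{3.5}$$

**Proof.** Condition (A) holds in both cases. If $\rho_k>0$, then (2.1) and (3.4) give

$$0<2\mu t_k\le\rho_k,\qquad\omega(t_k)^2\le(\mu-\kappa)\rho_kt_k.\tag{3.6}$$

In particular $\rho_k/2\le\rho_{k+1}<\rho_k$, so the sequence $(\rho_k)$ is well defined and decreasing. If its limit $\rho_\infty$ were positive, then $t_k\ge\sigma(c\rho_\infty)>0$ for all $k$. This is impossible because $\kappa\sum t_k\le\rho_0$. Thus $\rho_k\to0$.

Suppose that we have a triple $(x_k,w_k,z_k)$ with

$$\|w_k+z_k\|\le\rho_k,\qquad\|x_k-x_0\|\le(\rho_0-\rho_k)/\kappa.\tag{3.7}$$

This is the case for $k=0$. Since $\|x_k-x_0\|+t_k\le(\rho_0-\rho_{k+1})/\kappa<R$, the set $C\cap\overline B(x_k,t_k)$ lies in $M$. Lemma 3.1 and (3.6) give a new triple with

$$\|x_{k+1}-x_k\|\le t_k,\qquad\|w_{k+1}-w_k\|\le\omega(t_k)$$

and

$$\|w_{k+1}+z_{k+1}\|\le\rho_k-\mu t_k+(\mu-\kappa)t_k=\rho_{k+1}.$$

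Hence (3.7) holds for all $k$.

As $\sum_{j\ge k}t_j=\rho_k/\kappa$, the sequence $(x_k)$ converges to some $x^*\in C$ with $\|x_k-x^*\|\le\rho_k/\kappa$. Taking $k=0$ shows that $x^*\in M$. In case 2, Lemma 2.2 with $p=0$ completes the proof.

In case 1, (2.1) and the monotonicity of $m$ yield

$$\|w_{k+1}-w_k\|\le m(c\rho_k)t_k=\frac{m(c\rho_k)(\rho_k-\rho_{k+1})}{\kappa}\le\frac1\kappa\int_{\rho_{k+1}}^{\rho_k}m(cs)\,ds.$$

By (B), these increments are summable. Thus $(w_k)$ converges, (3.5) holds, and Lemma 2.2 applies again. □

Inequality (3.3) cannot be weakened. For $C=X$, $\varphi=0$ and $F(x)=\{w_0+\beta(x-x_0)\}$, the only solution is at distance $\|w_0\|/\beta$ from $x_0$.

**Corollary 3.3.** *Let $F$ be $(\beta,\omega)$-monotone on $C$, and let assumption* 1 *or* 2 *of Theorem 3.2 hold on $C$. Then* (1.1) *is solvable. For every triple $(x,w,z)$ and every $\varepsilon>0$, there is a solution $x^*$ with*

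$$\|x^*-x\|<\|w+z\|/\mu+\varepsilon.$$

**Proof.** A triple exists because the graph of $\partial f$ is nonempty. Apply Theorem 3.2 with $R=\|w+z\|/\mu+\varepsilon$. □

In view of Remark 2.1, the cases $\eta=0$ and $\beta=0$ of the next corollary give the existence statement of [1, Theorem 3.3], with the same constants $\delta$.

**Corollary 3.4.** *Let $x_0\in C$ and $R>0$. Let $F$ have closed values and be $(\beta,\omega)$-monotone on $M=C\cap B(x_0,R)$, with $\omega(t)=Lt$. Let $w_0\in F(x_0)$ and $\alpha>0$, and let $x_1$ minimize $\frac\alpha2\|y-x_0\|^2+\langle w_0,y\rangle+\varphi(y)$ over $C$. If*

$$\|x_1-x_0\|<(1-\delta)R,\qquad\text{where }\delta=\frac{\sqrt{\alpha^2-2\alpha\beta+L^2}}{\alpha+\eta},$$

*then* (1.1) *has a solution in $M$.*

**Proof.** Put $d=x_1-x_0$. Then $z_1=-w_0-\alpha d\in\partial f(x_1)$. If $d=0$, the point $x_0$ is a solution. Otherwise choose $w_1\in F(x_1)$ by (1.2). The Cauchy–Schwarz inequality gives $\beta\le L$, and more precisely $\beta\le L$ together with $\alpha^2-2\alpha\beta+L^2\ge(\alpha-\beta)^2$ whenever $\beta\ge-L$.

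We may assume $\beta\ge-L$. Indeed, (1.2) always holds with $\max\{\beta,-L\}$ in place of $\beta$, and this replacement does not increase $\delta$. Then $\delta(\alpha+\eta)\ge\alpha-\beta$, that is, $(\alpha+\eta)(1-\delta)\le\mu$. Consequently

$$\|w_1+z_1\|=\|w_1-w_0-\alpha d\|\le\delta(\alpha+\eta)\|d\|\le\frac{\mu\delta\|d\|}{1-\delta}<\mu(R-\|d\|).$$

Apply Theorem 3.2 to $(x_1,w_1,z_1)$ with the radius $R-\|d\|$. □

**Example 3.1.** Identify $\mathbb R^2$ with $\mathbb C$. Let $C$ be the closed unit disc, $q\in\mathbb C$ and $1/2<\nu<1$. Put

$$F(x)=\{\,|x|^{\nu-1}x+2x+y-q\mid y^2=|x|x\,\},\qquad F(0)=\{-q\}.$$

The first term is monotone and $\nu$-Hölder continuous. Taking the square root of $|x|x$ preserves $|x|$ and halves angles, so each $y$ at $x$ can be matched with some $y'$ at $x'$ with $|y'-y|\le|x'-x|$. Hence $F$ is $(1,\omega)$-monotone on $C$ with $\omega(t)=Lt^\nu$ for some $L$, and Corollary 3.3 applies to every $\varphi$. This mapping is not Lipschitzian, not monotone and not convex-valued. It has no continuous selection near $0$.

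The proof of Theorem 3.2 gives the following method.

**Algorithm 3.1.** Choose a tolerance $\varepsilon>0$, and choose $\rho_0,\kappa,c$ as in Theorem 3.2.

*Iteration $k$* $(k=0,1,\dots)$.

1. If $\rho_k\le\kappa\varepsilon$, stop. The point $x_k$ is within distance $\varepsilon$ of a solution.
2. Put $t_k=\sigma(c\rho_k)$, and solve (3.1) with $(x,w,t)=(x_k,w_k,t_k)$ to obtain $x_{k+1}$.
3. Choose $w_{k+1}\in F(x_{k+1})$ by (1.2), and put $\rho_{k+1}=\rho_k-\kappa t_k$.

**Remark 3.1.** Let $\omega(t)=Lt^\nu$ with $\nu>1/2$, and put $p=1/(2\nu-1)$. For large $k$ we have $\rho_{k+1}=\rho_k-a\rho_k^p$, where $a=\kappa(c/L^2)^p$. If $\nu=1$, the convergence is linear. If $\nu<1$, convexity gives $\rho_{k+1}^{1-p}\ge\rho_k^{1-p}+(p-1)a$, so $\rho_k=O\big(k^{-(2\nu-1)/(2-2\nu)}\big)$.

## 4. Solutions with locally relaxed monotone multivalued mappings

We now take $\beta=0$ and assume only that $\varphi$ is convex and lower semicontinuous. For compact values, condition (A) is still sufficient, and no cocoercivity is needed. The last step of the proof follows the argument used by Lami Dozo [8] for nonexpansive mappings.

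**Theorem 4.1.** *Let $C$ be bounded, and let $F$ be $(0,\omega)$-monotone on $C$ with compact values. If $\omega$ satisfies* (A), *then* (1.1) *has a solution.*

**Proof.** For $p\in X$, let

$$S(p)=\{y\in C\mid p-y\in F(y)+\partial f(y)\}.$$

This is the solution set of (1.1) when $\varphi$ is replaced by $\varphi+\frac12\|\cdot-p\|^2$. Corollary 3.3 applies to that problem with $\mu=1$.

We first show that $S(p)$ is compact. Let $(y_n,w_n,z_n)$ be triples with $w_n+z_n=p-y_n$. Passing to a subsequence, assume that $y_n$ converges weakly to $y\in C$. By (1.2), there are $v_n\in F(y)$ with $\langle w_n-v_n,y_n-y\rangle\ge0$. Also $\langle z_n,y_n-y\rangle\ge\varphi(y_n)-\varphi(y)$. Adding these inequalities gives

$$\|y_n-y\|^2\le\langle p-y-v_n,y_n-y\rangle+\varphi(y)-\varphi(y_n).$$

The inner product tends to $0$, because the $v_n$ lie in a compact set. Since $\varphi$ is weakly lower semicontinuous, $y_n\to y$ in norm. Lemma 2.2 gives $y\in S(p)$, so $S(p)$ is compact.

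Next, apply Corollary 3.3 to $\varphi+\frac1{2n}\|\cdot\|^2$. This gives $x_n\in C$ with

$$-x_n/n\in F(x_n)+\partial f(x_n).$$

Along a subsequence, $x_n$ converges weakly to some $x\in C$. For the problem defining $S(x)$, there is a triple at $x_n$ with residual $\|x_n-x-x_n/n\|$. Corollary 3.3 therefore provides $y_n\in S(x)$ with

$$\|y_n-x_n\|\le\|x_n-x\|+o(1).$$

Along a further subsequence, $y_n\to y\in S(x)$. Hence $\|x_n-y\|^2\le\|x_n-x\|^2+o(1)$. On the other hand, weak convergence gives

$$\|x_n-y\|^2=\|x_n-x\|^2+\|x-y\|^2+o(1).$$

Thus $y=x$. So $x\in S(x)$, which means that $x$ solves (1.1). □

The local form uses a boundary condition of Leray–Schauder type.

**Corollary 4.2.** *Let $x_0\in C$ and $R>0$, with $C$ possibly unbounded. Let $F$ be $(0,\omega)$-monotone with compact values on $D=C\cap\overline B(x_0,R)$, and let $\omega$ satisfy* (A). *Suppose that*

$$-\lambda(x-x_0)\notin F(x)+\partial f(x)$$

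*whenever $\lambda>0$, $x\in C$ and $\|x-x_0\|=R$. Then* (1.1) *has a solution in $D$.*

**Proof.** Theorem 4.1 gives a solution $x$ of the problem on $D$. By the sum rule, $-\lambda(x-x_0)\in F(x)+\partial f(x)$ for some $\lambda\ge0$, with $\lambda=0$ unless $\|x-x_0\|=R$. The hypothesis forces $\lambda=0$. □

A projectively $\gamma$-cocoercive mapping admits choices of $w'$ with $\gamma\|w'-w\|^2\le\langle w'-w,x'-x\rangle$. It is therefore $(0,\omega)$-monotone with $\omega(t)=t/\gamma$. In particular, Theorem 4.1 contains [1, Corollary 4.3], which is due to Anh and Muu [2].

The next example shows that closed values are not enough in Theorem 4.1, even for a linear modulus.

**Example 4.1.** Let $D$ be the closed unit disc of $\mathbb R^2$, let $C=D\times\{0\}\subset\mathbb R^3$, and let $\varphi=0$. We identify $C$ with $D$. For $x\in D$ and $\theta\in\mathbb R$, write

$$u=(\cos\theta,\sin\theta),\quad u^\perp=(-\sin\theta,\cos\theta),\quad a=-\langle u,x\rangle,\quad b=\langle u^\perp,x\rangle .$$

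Let $G(x)$ consist of all points $(ru,g)\in\mathbb R^2\times\mathbb R$ such that

$$g\ge3,\qquad\exp(-\exp g)\le r\le\tfrac18,\qquad Q:=a+r+(2-|b|)\exp(-g)\le\tfrac12.\tag{4.1}$$

The values are nonempty: take $a\le0$, $r=1/8$ and $g=3$. The graph is closed, since $r$ stays away from $0$ when $g$ is bounded.

Problem (1.1) for $G$ has no solution. Indeed, $r>0$, so a solution would satisfy $x=-u$. Then $a=1$, contrary to (4.1).

We show that $G$ is $(0,\omega)$-monotone with $\omega(t)=10t$. The main point is the following local claim. If $w=(ru,g)\in G(x)$ and $e\in\mathbb R^2$ is a unit vector, then for all sufficiently small $s>0$ with $x+se\in D$ there is $w_s$ such that

$$w_s\in G(x+se),\qquad\|w_s-w\|\le10s,\qquad\langle w_s-w,(e,0)\rangle\ge0.\tag{4.2}$$

Define $w_s$ by replacing $(\theta,r,g)$ with $(\theta+ks,\,r-\ell s,\,g+6s)$. The numbers $k$ and $\ell$ will satisfy $kb\ge0$ and $\ell\ge0$. Put $p=-\langle u,e\rangle$ and $\xi=\exp(-g)$. Denoting right derivatives at $s=0$ by primes, we have

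$$a'=p-kb,\qquad b'=\langle u^\perp,e\rangle+ka,\qquad|b|'\ge|k|a-1.$$

The last inequality holds also when $b=0$, since then $|b|'=|b'|$. As $|b|\le1$, it follows that

$$Q'\le p-\ell-\xi|k|a-5\xi.\tag{4.3}$$

There are three cases.

1. *$p\le0$ or $Q<1/2$.* Take $k=\ell=0$. The constraints (4.1) persist for small $s$, by (4.3) or by continuity. The inner product in (4.2) is zero.

2. *$p>0$, $Q=1/2$ and $r>\exp(-1/\xi)$.* Take $k=0$ and $\ell=1$. Then $Q'<0$, so (4.1) persists. The inner product in (4.2) equals $sp>0$.

3. *$p>0$, $Q=1/2$ and $r=\exp(-1/\xi)$.* Here $a\ge\frac12-r-2\xi>\frac14$. Take $|k|=4p/\xi$ with $kb\ge0$, and take $\ell=5r/\xi$. Then $Q'<0$ and $(\log r+\exp g)'=1/\xi>0$, so (4.1) persists. The derivative of the inner product in (4.2) is
$$\ell p+rk\langle u^\perp,e\rangle\ge rp/\xi>0.$$
Moreover, $\|(ru)'\|\le9r/\xi<4$, since $y\exp(-y)\le\exp(-1)$ for all $y>0$.

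In each case the initial speed of $w_s$ is less than $10$. This proves the claim.

Finally, let $x'=x+te\in D$ with $t>0$. Consider the set of $s\in[0,t]$ for which some $w_s$ satisfies (4.2). It contains $0$, and it is closed because such $w_s$ are bounded and the graph of $G$ is closed. If its maximum $s_0$ were less than $t$, the local claim at $(x+s_0e,w_{s_0})$ would produce a larger element. Hence $s_0=t$, which proves (1.2).

## 5. Optimality of the moduli: discussion and conclusion

It remains to show that (A) and (B) are necessary. The following lemma lets a value avoid the origin by moving sideways. The move is reminiscent of Besicovitch's strategy in the lion and man problem [9].

**Lemma 5.1.** *Let $x,x'\in\overline B(0,2)\subset\mathbb R^3$, $d=x'-x$ and $t=\|d\|$. Let $\|v-x\|\le1$ and $0<r\le\min\{\|v\|,1/16\}$. Then there is $v'\in\mathbb R^3$ with*

$$\|v'-x'\|\le1,\quad\|v'\|\ge r,\quad\langle v'-v,d\rangle\ge\tfrac12t^2,\quad\|v'-v\|\le2t+2\sqrt{rt}.$$

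**Proof.** Choose $h$ orthogonal to both $v$ and $d$, with $\|h\|=2\sqrt{rt}$. Changing its sign if necessary, assume $\langle h,v-x\rangle\le0$. Then

$$\|v-x+h\|\le\sqrt{1+4rt}\le1+2rt.$$

Hence there is $q$ with $\|q\|\le2rt$ and $\|v-x+h+q\|\le1$. Put $v'=v+d+h+q$.

The first and fourth inequalities are immediate. The third follows from $\langle v'-v,d\rangle\ge t^2-2rt^2$. For the second, note that

$$\|v+d+h\|^2=\|v+d\|^2+4rt.$$

If $t\le r$, the right side is at least $(r-t)^2+4rt=(r+t)^2$, so $\|v'\|\ge r+t-2rt\ge r$. If $t>r$, we use $rt\le1/4$ to obtain $\|v'\|\ge2\sqrt{rt}-2rt\ge\sqrt{rt}\ge r$. □

**Theorem 5.2.** *Fix a modulus $\omega$. Consider all problems* (1.1) *in real Hilbert spaces for which $C$ is bounded and $F$ is $(\beta,\omega)$-monotone on $C$.*

1. *All such problems with $\beta>0$ and compact values are solvable if and only if* (A) *holds. The same is true with $\beta=0$.*
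2. *All such problems with $\beta>0$ and closed values are solvable if and only if* (B) *holds.*
3. *Some such problem with $\beta=0$ and closed values has no solution.*

*Whenever solvability fails, there is a counterexample in dimension at most four with $\varphi=0$ and $C$ compact. In* 2 *and* 3 *there is also a counterexample in a separable Hilbert space with closed, uniformly bounded values.*

**Proof.** Sufficiency in 1 and 2 follows from Corollary 3.3 and Theorem 4.1. For 3, take $F=\varepsilon G$ with $G$ from Example 4.1. Since $\omega(t)\ge\omega(2)t/2$ on $[0,2]$, this mapping is $(0,\omega)$-monotone for small $\varepsilon>0$.

*Necessity of* (A). Let $C=\overline B(0,2)\subset\mathbb R^3$ and $\varphi=0$, and put

$$G(x)=\{v\in\mathbb R^3\mid\|v-x\|\le1,\ \|v\|\ge1/16\}.$$

These sets are nonempty and compact. Lemma 5.1 with $r=1/16$ matches each $v\in G(x)$ with some $v'\in G(x')$ such that $\langle v'-v,d\rangle\ge t^2/2$ and $\|v'-v\|\le5\sqrt t$. If (A) fails, then $\inf_{0<t\le4}\omega(t)/\sqrt t>0$. Thus $F=\varepsilon G$ is $(\varepsilon/2,\omega)$-monotone for small $\varepsilon>0$.

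If $v\ne0$ and $\langle v,y-x\rangle\ge0$ for all $y\in\overline B(0,2)$, where $x\in\overline B(0,2)$, then

$$x=-2v/\|v\|,\qquad\text{so}\qquad\|v-x\|>2.\tag{5.1}$$

Hence (1.1) has no solution.

*Necessity of* (B). Suppose that (B) fails. By the previous step we may assume that (A) holds, so that $m$ is finite. For $s>0$, put

$$\Psi(s)=\int_{\min\{s,1/16\}}^{1/16}m(2y)\,dy.$$

This function is continuous, nonnegative and nonincreasing. It tends to $+\infty$ as $s\downarrow0$, because (B) fails. Let $C=\overline B(0,2)\times\{0\}\subset\mathbb R^3\times\mathbb R$ and $\varphi=0$, and put

$$G(x,0)=\{(v,g)\mid v\ne0,\ \|v-x\|\le1,\ g\ge\Psi(\|v\|)\}.$$

These sets are nonempty, and they are closed since $\Psi(0+)=+\infty$. By (5.1), problem (1.1) has no solution for any positive multiple of $G$.

Let $(v,g)\in G(x,0)$, let $x'\in\overline B(0,2)$ with $x'\ne x$, and put $d=x'-x$ and $t=\|d\|$. Set $r=\min\{\|v\|,1/16\}$, so that $g\ge\Psi(r)$. We distinguish two cases.

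Suppose first that $t\le r/2$ and $\omega(t)^2\le rt$. Then $m(r)\le\omega(t)/t$. Take $v'=v+d$ and $g'=g+\omega(t)$. We have $\|v'-x'\|\le1$ and $\|v'\|\ge r-t\ge r/2$, so

$$\Psi(\|v'\|)\le\Psi(r)+\int_{r-t}^rm(2y)\,dy\le g+t\,m(r)\le g'.$$

Otherwise $\sqrt{rt}\le\max\{\sqrt2\,t,\omega(t)\}$. Take $v'$ from Lemma 5.1 and $g'=g$. Then $\Psi(\|v'\|)\le\Psi(r)\le g'$.

In both cases $(v',g')\in G(x',0)$, and

$$\langle v'-v,d\rangle\ge\tfrac12t^2,\qquad\|(v',g')-(v,g)\|\le5t+2\omega(t).$$

Since $t\le4\omega(t)/\omega(4)$ on $[0,4]$, the mapping $F=\varepsilon G$ is $(\varepsilon/2,\omega)$-monotone for small $\varepsilon>0$.

*Bounded values.* In the last construction and in Example 4.1, only the coordinate $g\ge0$ is unbounded. Let $(e_n)_{n\ge0}$ be the standard basis of $\ell^2$, and define

$$\Gamma(n+s)=(1-s)e_n+se_{n+1}\qquad(n=0,1,\dots,\ 0\le s\le1).$$

The curve $\Gamma$ is $\sqrt2$-Lipschitzian and satisfies $1/\sqrt2\le\|\Gamma\|\le1$. It tends weakly to $0$ at infinity. Hence norm convergence of $\Gamma(g_k)$ forces $(g_k)$ to be bounded.

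Replace the last factor $\mathbb R$ by $\ell^2$, and replace each value $(v,g)$ by $(v,\Gamma(g))$. The new values are closed and uniformly bounded. The inner products in (1.1) and (1.2) are unchanged, and distances between values increase at most by the factor $\sqrt2$. Decreasing $\varepsilon$ completes the proof. □

**Remark 5.1.** The proofs explain the two exponents. A step of length $t$ lowers a residual $\rho$ by about $\mu t$, while a sideways change of the value can raise it by about $\omega(t)^2/\rho$. Progress at every residual level requires (A). Under (A) the points $x_k$ converge, but the values $w_k$ may still escape in directions that $\partial f$ absorbs. Compactness of the values prevents this. For closed values one needs a bound on the total distance travelled by the $w_k$, and that bound is (B).

**Remark 5.2.** The necessity statements concern the class (1.2). Smaller classes may need less continuity. For compact convex values in $\mathbb R^n$ and no constraints, the theorem of Beyn and Rieger [4] needs only upper semicontinuity and places a solution in a smaller ball. We do not recover that result.

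The boundary condition in [1, Theorem 4.2] is expressed through a proximal mapping and differs from the one in Corollary 4.2. Both conditions are vacuous when the open ball contains $C$. In that situation Corollary 4.2 contains the existence statement of that theorem.

Uniqueness does not hold under (1.2), as $F(x)=x+\{-1,1\}$ on $C=\mathbb R$ with $\varphi=0$ shows. It holds under the strict monotonicity or strict convexity hypotheses of [1, Theorem 2.1].

In conclusion, for relaxed monotone mappings in the sense of (1.2), Lipschitz continuity in the strongly monotone case can be weakened exactly to (B) for closed values and exactly to (A) for compact values. Without strong monotonicity, (A) remains the exact condition for compact values on bounded sets, while no modulus guarantees a solution for closed values.
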